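# The Price of Unknown Weights in Independent Resampling Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent resampling draws $M$ batches of $N$ candidates and selects one survivor from each batch. The survivors are i.i.d. from a compound density $\tilde q_N$, so importance sampling prescribes the weights $p/\tilde q_N$, which in general cannot be evaluated. We determine what this costs. We assume i.i.d. candidates, positive weights and finite second moments, and asymptotic variances refer to self-normalized estimates with $N\ge2$ fixed and $M\to\infty$.

If the weights of the discarded candidates are available, the cost is zero or negative. The recycled approximations of Lamberti et al. have a strictly smaller asymptotic variance than the exact weights, unless the conditional mean of the test function given the weight is constant, in which case they tie. One of these approximations is also exactly unbiased before normalization.

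If each batch reports only its survivor and its total weight, we find the best continuous estimate among those that are unbiased for every law of the batch size. It is best for every $M$ and every convex loss, and its weights are ratios of permanents built from a Cauchy matrix. Its asymptotic variance is at most $2N/(N+1)$ times that of the exact weights, and this constant is sharp. The usual weights can lose an unbounded factor. We finally apply these results to particle filtering.

## I. Introduction

Let $\{X_k\}_{k\ge0}$ be an unobserved Markov chain with initial density $p(x_0)$ and transition densities $f_k(x_k|x_{k-1})$, and let $y_k$ be an observation of $X_k$ with likelihood $g_k(y_k|x_k)$. Filtering consists in computing

$$\Theta_k=\int f(x_k)\,p(x_k|y_{0:k})\,dx_k. \tag{1}$$

Particle filters (PF) approximate (1) by repeating Rubin's Sampling Importance Resampling (SIR) mechanism [2]. In its classical form, all resampled particles come from one pool of candidates and are therefore dependent.

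Lamberti, Petetin, Desbouvries and Septier [1] give each resampled particle its own batch of $N$ candidates; see [3] for intermediate schemes. The survivors are then i.i.d. from a density $\tilde q_N$, which suggests weighting them by $p/\tilde q_N$. Since $\tilde q_N$ is intractable, it is estimated in [1] by recycling the candidates already drawn. The resulting estimate performs well in several of their experiments, but the effect of this approximation is not analyzed.

The standard alternative gives each survivor the total weight of its batch. This rule goes back to Rao, Hartley and Cochran [4] and is used in rendering [5], nested sequential Monte Carlo [6] and group importance sampling [7]. It is unbiased, but it adds noise to the exact weight, and independent noise in the weights increases the variance of a PF [8, Prop. 1]. It is therefore natural to regard the exact weights as an ideal, and to ask **how much is lost by not knowing them**.

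The answer depends on what each batch reports. We work with i.i.d. candidates and the moment condition (5) below, and asymptotic statements are for fixed $N$ and a growing number $M$ of batches.

1. If the individual weights are reported, nothing is lost. The self-normalized recycled estimates are asymptotically at least as accurate as the one with exact weights, and strictly more accurate outside an explicit degenerate case (Theorem 1).
2. If only the survivor and the total are reported, no continuous estimate that is unbiased for every law of the batch size can beat the exact weights. This class has a best element, which improves on the rule of [4]–[7] for every $M\ge2$ (Theorem 2) and has a closed form (Proposition 2). Its asymptotic loss is at most the sharp factor $2N/(N+1)$ (Theorem 3).

Estimated densities are known to beat exact ones when the estimate is a maximum likelihood fit [9] or a suitable kernel smoother [10]. The recycled estimate is neither, and our proof rests instead on the positivity of the Cauchy kernel. The optimal estimate in point 2 is a Rao–Blackwellization in the tradition of [12], [13], and its optimality follows from a completeness argument in the style of [14]. To our knowledge Theorems 1–3 are new. The classical tools that they use are credited where they appear.

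Section II treats the static problem and Section III treats filtering. Section IV gives examples in closed form. Proofs are collected in the Appendix.

## II. Weighting independently resampled particles

### A. The independent SIR mechanism and its usual weights

Let $q$ be a proposal distribution on a Euclidean space and $w$ an unnormalized weight function with values in $(0,\infty)$. Write $q(\varphi)=\int\varphi\,dq$ and

$$\gamma(\varphi)=q(w\varphi),\qquad Z=\gamma(1)<\infty,\qquad p=\gamma/Z,\qquad \Theta=p(f),\qquad \bar f=f-\Theta.$$

Fix $N\ge2$. Independently for $i=1,\dots,M$:

- **S.** Draw $\tilde X^{i,1},\dots,\tilde X^{i,N}$ i.i.d. from $q$.
- **W.** Compute $w_{ij}=w(\tilde X^{i,j})$ and $S_i=\sum_jw_{ij}$.
- **R.** Draw $L_i$ with $\Pr(L_i=j)=w_{ij}/S_i$, and set $X^i=\tilde X^{i,L_i}$.

We call $j$ the *column* of $\tilde X^{i,j}$. Let $a_i=w(X^i)$ be the weight of the survivor and $R_i=S_i-a_i$ the discarded weight. For a generic batch we drop the index $i$.

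Let $\nu$ be the law of $w_1+\dots+w_{N-1}$. For each column $l$,

$$\Pr(L=l,\ X\in dx,\ R\in dr)=\frac{w(x)}{w(x)+r}\,q(dx)\,\nu(dr). \tag{2}$$

Put $H(a)=\int(a+r)^{-1}\nu(dr)$ and $h=wH(w)\le1$. Then $X$ has law $\tilde q_N$, where

$$\tilde q_N=Nhq,\qquad\text{and}\qquad \mathrm E[S\mid X]=1/H(w(X)). \tag{3}$$

Any choice of post-resampling weights $V_i$ gives the estimates

$$\hat\gamma(f)=\frac1{MN}\sum_{i=1}^MV_if(X^i),\qquad \hat\Theta=\frac{\hat\gamma(f)}{\hat\gamma(1)}. \tag{4}$$

The *exact* weights are $V_i^{\rm ex}=1/H(a_i)$, which is proportional to $(p/\tilde q_N)(X^i)$. The *batch totals* are $V_i^{\rm sum}=S_i$. Both make $\hat\gamma(f)$ unbiased for $\gamma(f)$.

For asymptotic statements we assume

$$q\big((1+w^2)(1+f^2)\big)<\infty. \tag{5}$$

We say that a rule has asymptotic variance $\sigma^2$ if $\sqrt M(\hat\Theta-\Theta)$ converges in distribution to $\mathcal N(0,\sigma^2)$ as $M\to\infty$. Set

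$$\eta=\frac{S\bar f(X)}{NZ},\qquad \phi=\frac{\bar f}{NZH(w)}=\bar f\,\frac p{\tilde q_N},$$

so that $\mathrm E[\eta|X]=\phi(X)$. The ordinary central limit theorem (CLT) and (2) give

$$\sigma^2_{\rm ex}=\mathrm E[\phi(X)^2]\ \le\ \sigma^2_{\rm sum}=\mathrm E[\eta^2]=\frac{q(w^2\bar f^2)}{NZ^2}+\frac{N-1}N\,{\rm var}_p(f). \tag{6}$$

Classical SIR with the same budget, that is, $M$ draws from one pool of $MN$ candidates, has $\sigma^2_{\rm SIR}=\sigma^2_{\rm sum}+{\rm var}_p(f)/N$ [19, Ch. 9].

### B. Are recycled weights worse than exact ones?

Deleting column $l$ from every batch leaves $M$ draws from $\nu$, and hence an estimate of $H$:

$$\hat H_l(a)=\frac1M\sum_{m=1}^M\frac1{a+S_m-w_{ml}}. \tag{7}$$

We can delete either the last column or the survivor's own column:

$$V_i^{\rm last}=1/\hat H_N(a_i),\qquad V_i^{\rm own}=1/\hat H_{L_i}(a_i). \tag{8}$$

Up to a constant factor, the first rule is the static approximation of [1]. The second is the form used in their sequential algorithm. Both need $O(M^2)$ extra operations and no extra samples.

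#### 1) Exact unbiasedness

**Proposition 1.** *Let $\gamma(|f|)<\infty$, and let $\mathcal C$ be generated by the $N$ columns, each regarded as an unordered collection. For every $M\ge1$,*

$$\mathrm E[\hat\gamma^{\rm own}(f)\mid\mathcal C]=\frac1{MN}\sum_{i,j}w_{ij}f(\tilde X^{i,j}). \tag{9}$$

*This remains true if the proposal and the weight function depend on the column.*

The device is the one behind stochastic multiple importance sampling [11]. Its consequence here is that the own-column weights, introduced in [1] as an approximation, add no bias to the unnormalized estimate. The proof also covers unequal batch sizes, if (7) is averaged over the batches that have a column $l$ and the divisor $MN$ in (4) and (9) is replaced by the total number of candidates.

#### 2) Comparison with the exact weights

Define a signed measure and its transform by

$$\mu(dx)=\frac{\bar f(x)\,p(dx)}{H(w(x))},\qquad G(r)=\int\frac{\mu(dx)}{w(x)+r}. \tag{10}$$

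Let $T$ be a sum of $N-2$ independent candidate weights, with $T=0$ if $N=2$. Let $v$ be one more independent candidate weight, and put

$$D=\mathrm E\left[(T+2v)\int_0^\infty e^{-tT}\left(\int\frac{e^{-tw(x)}}{w(x)+T+v}\,\mu(dx)\right)^2dt\right]\ge0. \tag{11}$$

**Theorem 1.** *Under (5), both recycled estimates satisfy a CLT, and*

$$\sigma^2_{\rm ex}-\sigma^2_{\rm last}=\frac1N\mathrm E[G(T+v)^2]+\frac{N-1}N\,D, \tag{12}$$

$$\sigma^2_{\rm last}-\sigma^2_{\rm own}=\frac{N-1}{2N}\,\mathrm E\big[(G(S-w_1)-G(S-w_2))^2\big]. \tag{13}$$

*If $\mathrm E_p[f\mid w]$ is constant, the three variances are equal. Otherwise $\sigma^2_{\rm own}\le\sigma^2_{\rm last}<\sigma^2_{\rm ex}$.*

The error of $\hat H_l$ is of order $M^{-1/2}$, so it does affect the limit. It acts as a control variate, because it comes from the same batches as the survivors. Formula (12) says that this control variate never hurts, whatever the target, the proposal, the test function and the batch size. The sign is not automatic: it can be reversed when the columns have different proposals (Section IV-B).

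### C. Weights based on batch totals

In distributed and streaming implementations [5]–[7], a batch is summarized by its survivor and its total weight. The recycled weights are then unavailable.

#### 1) The optimal estimate

Let $\mathsf T$ be a continuous function of the $M$ triples $(f(X^i),a_i,R_i)\in\mathbb R\times(0,\infty)\times[0,\infty)$. It need not be linear in $f$. We call $\mathsf T$ *universal* if

$$\mathrm E[\mathsf T]=M\,\mathrm E[N_1]\,\gamma(f) \tag{14}$$

whenever $(f,w)$ takes finitely many values and the batch sizes $N_1,\dots,N_M$ are i.i.d. with a finitely supported law on $\{1,2,\dots\}$. The usual estimate $\sum_iS_if(X^i)$ is universal. Random sizes serve only to define this class, and performance is still assessed at a fixed $N$.

Consider the Cauchy matrix $C_{im}=1/(a_i+R_m)$. Let $\mathbb E_\pi$ denote expectation over a permutation $\pi$ drawn with probability

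$$\frac1{{\rm per}\,C}\prod_{i=1}^MC_{i\pi(i)}, \tag{15}$$

where ${\rm per}$ is the permanent. Let $C^{[i]}$ be $C$ with row $i$ replaced by ones, and define

$$V_i^{\rm opt}=\mathbb E_\pi[a_i+R_{\pi(i)}]=\frac{{\rm per}\,C^{[i]}}{{\rm per}\,C}. \tag{16}$$

These weights are positive and satisfy $\sum_iV_i^{\rm opt}=\sum_iS_i$. They therefore leave the usual estimate of $Z$ unchanged.

**Theorem 2.** *The estimate $\sum_iV_i^{\rm opt}f(X^i)$ is universal. Let $\mathsf T$ be any universal estimate, and consider any model with fixed $N$ in which $\gamma(|f|)<\infty$ and $\mathsf T$ is integrable. Let $\mathcal G$ be generated by the two unordered collections $\{X^i\}$ and $\{R_i\}$. Then*

$$\mathrm E\Big[\frac{\mathsf T}{MN}\,\Big|\,\mathcal G\Big]=\hat\gamma^{\rm opt}(f),\qquad \mathrm E[\hat\gamma^{\rm opt}(f)\mid X^1,\dots,X^M]=\hat\gamma^{\rm ex}(f).$$

*Hence, for every $M$ and every convex function $\ell$,*

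$$\mathrm E\,\ell(\hat\gamma^{\rm ex}(f))\le\mathrm E\,\ell(\hat\gamma^{\rm opt}(f))\le\mathrm E\,\ell\big(\mathsf T/(MN)\big). \tag{17}$$

*If $M\ge2$, (5) holds, and neither $f$ nor $w$ is a.s. constant, then ${\rm var}\,\hat\gamma^{\rm opt}(f)<{\rm var}\,\hat\gamma^{\rm sum}(f)$.*

For a single batch, the total is the optimal weight. As soon as there are two batches, it is inadmissible.

#### 2) Computation

Permanents are expensive in general, but those in (16) can be avoided.

**Proposition 2.** *If the $a_i$ are distinct, then $(V_i^{\rm opt})_{i=1}^M$ is the unique solution of*

$$V_i\sum_{m=1}^M\frac1{a_i+R_m}-\sum_{j\ne i}\frac{V_i-V_j}{a_i-a_j}=1,\qquad 1\le i\le M. \tag{18}$$

The weights can thus be computed in $O(M^3)$ arithmetic operations. The $a_i$ are a.s. distinct when $w(\tilde X)$ has no atoms, and (16) is continuous at ties. We make no claim about the floating-point conditioning of (18). Uniqueness relies on Borchardt's identity [15], in a determinant form known from the theory of Gaudin models [16].

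#### 3) Asymptotic variance

**Theorem 3.** *Under (5), $\hat\Theta^{\rm opt}$ satisfies a CLT, and*

$$\sigma^2_{\rm ex}\le\sigma^2_{\rm opt}\le\min\Big\{\sigma^2_{\rm sum},\ \frac{2N}{N+1}\,\sigma^2_{\rm ex}\Big\}. \tag{19}$$

*For every $N\ge2$, the constant $2N/(N+1)$ is best possible, even for bounded $f$ and $w$.*

No such bound holds for the batch totals: $\sigma^2_{\rm sum}/\sigma^2_{\rm ex}$ is unbounded for every $N\geq2$ (Section IV-C).

### D. Summary

Under (5), for the same numbers of candidates and survivors,

$$\sigma^2_{\rm own}\le\sigma^2_{\rm last}\le\sigma^2_{\rm ex}\le\sigma^2_{\rm opt}\le\sigma^2_{\rm sum}\le\sigma^2_{\rm SIR}. \tag{20}$$

The exact weights lie in the middle of this chain. They are a barrier for universal estimates based on totals, and the best such estimate comes within a factor of two of them. Recycling the individual weights crosses the barrier.

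## III. Reweighted independent resampling PF

### A. The algorithm and its likelihood estimate

Fix the observations, and assume that each $g_k(y_k|\cdot)$ is positive and bounded. Let $p_k$ be the filtering distribution, and put

$$Q_k\varphi(x)=\int f_k(x'|x)\,g_k(y_k|x')\,\varphi(x')\,dx'.$$

Given the approximation $p^M_{k-1}=\sum_iW^i_{k-1}\delta_{X^i_{k-1}}$, apply Section II with

$$q_k^M(x)=\sum_iW_{k-1}^if_k(x|X_{k-1}^i),\qquad w=g_k(y_k|\cdot).$$

Each candidate therefore draws its ancestor independently. Call the resulting estimate (4) $\hat\gamma_k$, and set $p_k^M=\hat\gamma_k/\hat\gamma_k(1)$. At time $0$ the proposal is $p(x_0)$. We call this the *mixture filter*.

The filter of [1] differs in that $N=M$ and column $j$ is attached to ancestor $j$. That column has a proposal $q(\cdot|X^j_{k-1})$ and the weight function

$$NW^j_{k-1}\,\frac{f_k(\cdot|X^j_{k-1})\,g_k(y_k|\cdot)}{q(\cdot|X^j_{k-1})},$$

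which we assume positive and finite. Its approximated second-stage weights, before normalization, are $V_i^{\rm own}/(MN)$.

**Proposition 3.** *For every $M$ and $N$, the product $\prod_{j=0}^k\hat\gamma_j(1)$ is unbiased for $p(y_{0:k})$ in the mixture filter with the weights "own" or "opt". The same holds for the filter of [1] with its recycled weights.*

The reweighted filter of [1] can therefore be used in particle marginal Metropolis–Hastings [20].

### B. Comparison at every horizon

Let $\sigma^2_{\bullet,j}(\varphi)$ be the static asymptotic variance of rule $\bullet$ for the proposal $p(x_j|y_{0:j-1})$, the weight $g_j(y_j|\cdot)$ and the test function $\varphi$.

**Theorem 4.** *Assume also that $f$ and the transition densities are bounded. Fix $k$ and $N\ge2$. For the mixture filter and $\bullet\in\{{\rm own},{\rm last},{\rm ex},{\rm sum}\}$, the error $\sqrt M(p_k^M(f)-\Theta_k)$ converges in distribution to a centered Gaussian with variance*

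$$\sum_{j=0}^k\sigma^2_{\bullet,j}(\varphi_{j,k}),\qquad \varphi_{j,k}=\frac{Q_{j+1}\cdots Q_k(f-\Theta_k)}{p_j(Q_{j+1}\cdots Q_k1)}. \tag{21}$$

*These four variances are therefore ordered as in (20).*

## IV. Examples

We report no simulations. The following values and bounds are obtained in closed form.

### A. A two-point model

Take $N=2$, $q$ uniform on $\{0,1\}$, $w(0)=1$, $w(1)=3$ and $f(x)=x$. Then

$$\tilde q_2=(3/8,\,5/8),\qquad \phi=(-1/2,\,3/10),\qquad G(3)=-G(1)=1/40.$$

The correlation of $X$ and $R$ is $1/15$, which gives $\sigma^2_{\rm opt}$ by (26). All the inequalities in (20) are strict:

| own | last | ex | opt | sum | SIR |
|---|---|---|---|---|---|
| 449/3200 | 9/64 | 3/20 | 135/896 | 21/128 | 33/128 |
| 0.1403 | 0.1406 | 0.1500 | 0.1507 | 0.1641 | 0.2578 |

### B. Columns with different proposals

Keep these weights, but use the test function $\bar f$ in column 1 and $-\bar f$ in column 2. Equivalently, the two columns have proposals supported on disjoint copies of $\{0,1\}$.

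The exact weights still have variance $480/3200$. By Lemma 1 in the Appendix, the own-column estimate has the influence function

$$(-1)^{L-1}\phi(X)-\tfrac12\big(G(w_2)-G(w_1)\big),$$

whose variance is $509/3200$. Theorem 1 thus needs identically distributed columns. This is why Theorem 4 concerns the mixture filter.

### C. Tail probabilities of a concentrated target

Let $q$ and $p$ be exponential with rates $1$ and $\beta\ge N$. Take $f=\mathbf 1_{(c,\infty)}$ with $c>0$, so that $\Theta=e^{-\beta c}$.

When all the other candidates exceed $x$, a candidate at $x$ survives with probability at least $1/N$. Hence $\tilde q_N(x)\ge e^{-Nx}$, and (6) gives

$$\frac{\sigma^2_{\rm ex}}{\Theta^2}\le\frac{\beta^2(1+e^{Nc})}{2\beta-N}\le\beta(1+e^{Nc}),\qquad \frac{\sigma^2_{\rm sum}}{\Theta^2}\ge\frac{N-1}N(e^{\beta c}-1).$$

By Theorems 1 and 3, the relative asymptotic variance grows at most linearly in $\beta$ for the recycled and the optimal weights. It grows exponentially for batch totals and for classical SIR. Here $M\to\infty$ is taken first, at fixed $\beta$.

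## V. Conclusion

For i.i.d. candidates and a fixed batch size, the intractability of $\tilde q_N$ costs little or nothing in asymptotic variance. Recycled weights are at least as good as the exact ones, and batch totals alone suffice to come within a factor $2N/(N+1)$. In both cases there is a rule that is exactly unbiased before normalization.

These results compare weightings of the same independently resampled particles. We do not claim that the recycled weights are optimal among all rules that use every candidate weight. The asymptotic comparisons do not cover the regime in which $N$ grows with $M$.

## Appendix

### Proof of Proposition 1

Fix $l$ and put $A_m=S_m-w_{ml}$. The $A_m$ and the function $\hat H_l$ depend only on the other columns. Given all the candidates, the contribution of column $l$ to $MN\hat\gamma^{\rm own}(f)$ has expectation

$$\sum_i\frac{w_{il}f(\tilde X^{i,l})}{(w_{il}+A_i)\,\hat H_l(w_{il})}.$$

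Now condition only on the other columns and on the unordered content of column $l$. Each candidate in that column lies in a uniformly distributed batch. If its weight is $a$, its factor $(a+A_i)^{-1}$ therefore averages to $\hat H_l(a)$. Summing over candidates and columns gives (9). We used only that the columns are independent and that each is exchangeable. ∎

### Proof of Theorem 1

Put $J(l)=N$ for the rule "last" and $J(l)=l$ for the rule "own".

**Lemma 1.** *Suppose that $q((1+w^2)(1+\varphi^2))\le K$. Define $b=\varphi/(NH(w))$ and $G_\varphi(r)=N\int\frac{bw}{w+r}\,dq$. Then*

$$\hat\gamma(\varphi)-\gamma(\varphi)=\frac1M\sum_{i=1}^M\psi_i+O_P(M^{-1}),\qquad \psi=b(X)-\frac1N\sum_{l=1}^NG_\varphi(S-w_{J(l)}). \tag{22}$$

*The variable $\psi$ is centered and square integrable, and the $O_P$ bound depends only on $N$ and $K$. If column $l$ has its own test function $\varphi_l$, the same holds with $\varphi_L$ in $b$ and $G_{\varphi_l}$ in the sum.*

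*Proof.* Write $h_i=h(X^i)$ and

$$\kappa_{im}=\frac1{H(a_i)\,(a_i+S_m-w_{m,J(L_i)})},\qquad \epsilon_i=\frac1M\sum_m(\kappa_{im}-1).$$

Then $V_i=1/[H(a_i)(1+\epsilon_i)]$, so

$$\hat\gamma(\varphi)=\frac1M\sum_ib(X^i)-\frac1M\sum_ib(X^i)\epsilon_i+\frac1{MN}\sum_iV_i\varphi(X^i)\epsilon_i^2. \tag{23}$$

We use three facts.

- We have $0<\kappa_{im}\le1/h_i$. For $m\ne i$, $\mathrm E[\kappa_{im}\mid\text{batch }i]=1$, and hence $\mathrm E[\kappa_{im}^2\mid\text{batch }i]\le1/h_i$.
- By (3), $\mathrm E[u(X)/h(X)]=Nq(u)$ for every $u\ge0$.
- By Jensen's inequality, $1/H(a)\le a+(N-1)Z$ and $V_i\le a_i+\bar S$, where $\bar S=M^{-1}\sum_mS_m$. In particular $q(b^2)$ is bounded in terms of $N$ and $K$.

The second sum in (23) equals $M^{-2}\sum_{i,m}b(X^i)(\kappa_{im}-1)$. Its diagonal part has $L^1$ norm at most $Nq(|b|)/M$. Each off-diagonal term has second moment at most $Nq(b^2)$ and has mean zero given batch $i$. By (2), its mean given batch $m$ is

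$$\frac1N\sum_lG_\varphi(S_m-w_{m,J(l)})-\gamma(\varphi).$$

After these conditional means are subtracted, terms with different unordered pairs $\{i,m\}$ are orthogonal. What remains is $O(M^{-1})$ in $L^2$. Since $\mathrm E\,b(X)=\gamma(\varphi)$, this gives the leading term of (22) and the stated properties of $\psi$.

For the last sum in (23), put $u=|\varphi|(1+w)$. That sum is at most

$$\frac{1+\bar S}{MN}\sum_iu(X^i)\epsilon_i^2$$

in absolute value, and $\bar S=O_P(1)$. Let $\epsilon_i'$ be $\epsilon_i$ without the term $m=i$. Then $\epsilon_i^2\le2(\epsilon_i')^2+2(Mh_i)^{-2}$, and

$$\mathrm E[u(X^i)(\epsilon_i')^2]\le\frac{Nq(u)}M,$$

$$\frac1{M^3}\sum_i\frac{u(X^i)}{h_i^2}\le\frac1M\Big(\frac1M\sum_i\frac{u(X^i)}{h_i}\Big)\Big(\frac1M\sum_i\frac1{h_i}\Big)=O_P(M^{-1}).$$

This proves (22). The argument is unchanged for column-dependent test functions. ∎

Apply the lemma with $\varphi=1$ and with $\varphi=\bar f/Z$. It gives the two CLTs, with influence functions

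$$\psi^{\rm last}=\phi(X)-G(A),\qquad \psi^{\rm own}=\phi(X)-\frac1N\sum_lG(S-w_l),$$

where $A=S-w_N\sim\nu$. Therefore

$$\sigma^2_{\rm ex}-\sigma^2_{\rm last}=2\mathrm E[\phi(X)G(A)]-\mathrm E[G(A)^2]. \tag{24}$$

We split the first expectation according to $L$, using $\mu=N\phi wq$. All the integrals below converge absolutely, since the square integrability in Lemma 1 also holds for $|\bar f|$.

On $\{L=N\}$, integrating over the last candidate gives

$$\mathrm E[\phi(X)G(A);L=N]=\frac1N\mathrm E[G(A)^2].$$

For $l<N$, let $x$ be the candidate in column $l$, let $v=w_N$, and let $T$ be the sum of the other $N-2$ weights. Writing $a=w(x)$ and $a'=w(x')$, we get

$$\mathrm E[\phi(X)G(A);L=l]=\frac1N\,\mathrm E\iint\frac{\mu(dx)\,\mu(dx')}{(a+T+v)(a+a'+T)}.$$

Symmetrize in $(x,x')$ by means of the identity

$$\frac1{a+a'+T}\Big(\frac1{a+T+v}+\frac1{a'+T+v}\Big)=\frac1{(a+T+v)(a'+T+v)}\Big(1+\frac{T+2v}{a+a'+T}\Big).$$

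Since $(a+a'+T)^{-1}=\int_0^\infty e^{-t(a+a'+T)}dt$ and $T+v\sim\nu$, we obtain

$$2\mathrm E[\phi(X)G(A);L=l]=\frac1N\big(\mathrm E[G(A)^2]+D\big).$$

Substituting into (24) proves (12).

Given $X$ and the unordered batch, the order of the candidates is uniform. Thus $\psi^{\rm own}$ is a conditional expectation of $\psi^{\rm last}$, and

$$\sigma^2_{\rm last}-\sigma^2_{\rm own}=\mathrm E[(\psi^{\rm last}-\psi^{\rm own})^2].$$

The variables $G(S-w_l)$ are exchangeable, so this equals (13).

If $\mathrm E_p[\bar f|w]=0$, then $G=0$ and the three variances coincide. Conversely, suppose that $D=0$. Then, for some value of $T+v>0$, the image under $w$ of the finite signed measure $\mu/(w+T+v)$ has zero Laplace transform. That image is therefore zero, which means that $\mathrm E_p[\bar f|w]=0$. ∎

### Proof of Theorem 2

*The conditional law.* By (2), the density of the sample with respect to $q^{\otimes M}\otimes\nu^{\otimes M}$ is proportional to $\prod_ia_iC_{ii}$. Both the reference measure and $\prod_ia_i$ are invariant under separate permutations of the $X^i$ and of the $R_i$. Given $\mathcal G$, the pairing therefore has law (15), and the pairs appear in uniformly random order.

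It follows that $\mathrm E[\mathsf T|\mathcal G]=\mathsf T^\circ$, where $\mathsf T^\circ$ is a continuous function that does not depend on the model. It is symmetric separately in the $u_i=(f(X^i),a_i)$ and in the $R_i$. For $\mathsf T=\sum_iS_if(X^i)$, this function is $\mathsf T^{\rm opt}=\sum_iV_i^{\rm opt}f(X^i)$.

Moreover, $V_i^{\rm opt}$ is the conditional mean of $S_i$ given $X^1,\dots,X^M$ and the unordered $\{R_m\}$. By (3), its mean given $X^1,\dots,X^M$ is $V_i^{\rm ex}$.

Now let the batch size be random, with $c_n=(n+1)\Pr(N_1=n+1)$. Let $\lambda$ be the law of $u=(f,w)$ under $q$, and $\lambda_w$ its second marginal. One batch then has law

$$\frac a{a+r}\,\lambda(du)\,\nu(dr),\qquad \nu=\sum_{n\ge0}c_n\lambda_w^{*n}.$$

The conditional law given $\mathcal G$ is the same as before. Hence $\mathsf T^{\rm opt}$ and $\mathsf T^\circ$ are universal.

*Completeness.* Put

$$\Psi=(\mathsf T^\circ-\mathsf T^{\rm opt})\,{\rm per}(C)\prod_ia_i.$$

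By universality and symmetry,

$$\int\Psi\,d\lambda^{\otimes M}d\nu^{\otimes M}=0. \tag{25}$$

The left side is a homogeneous polynomial in $(c_n)$, so (25) holds for every finitely supported real sequence $(c_n)$. It also holds for every finitely supported positive measure $\lambda$, because its total mass can be absorbed into the $c_n$.

Fix a point $(u_1,\dots,u_M,r_1,\dots,r_M)$ at which all the $a_i$ and $r_i$ are integer multiples of some $\varepsilon>0$. Let $s=\sum_i(a_i+r_i)$. Take $\lambda$ with arbitrary positive masses at the $u_i$ and at a point whose weight is $\varepsilon$.

Multiplying each mass $\lambda(u)$ by $t^{a/\varepsilon}$, where $a$ is the weight of $u$, multiplies $\nu(r)$ by $t^{r/\varepsilon}$. Taking the coefficient of $t^{s/\varepsilon}$ shows that (25) still holds when the integral is restricted to configurations of total weight $s$.

This restricted integral involves $\nu$ only on $\{0,\varepsilon,\dots,s\}$. The lowest atom of $\lambda_w^{*n}$ is at $n\varepsilon$. By triangularity, we can therefore choose $(c_n)$ so that $\nu$ takes any prescribed values on this set.

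The restricted integral is thus a polynomial in the masses of $\lambda$ and $\nu$ that vanishes on an open set. By symmetry, its coefficient of $\prod_i\lambda(u_i)\prod_i\nu(r_i)$ is a positive multiple of $\Psi(u_1,\dots,r_M)$. So $\Psi$ vanishes at the chosen point. Such points are dense, and continuity gives $\mathsf T^\circ=\mathsf T^{\rm opt}$ everywhere. Jensen's inequality now yields (17).

*Strictness.* If the two variances are equal, then $\sum_iS_if(X^i)$ is a.s. $\mathcal G$-measurable. Exchanging $R_1$ and $R_2$ gives

$$(f(X^1)-f(X^2))(R_1-R_2)=0\quad\text{a.s.}$$

The law of $(X,R)$ is equivalent to $q\otimes\nu$. Hence either $f$ or $R$ is a.s. constant, and in the latter case so is $w$. ∎

### Proof of Proposition 2

Fix $i\ne j$ and condition on the values of $\pi$ outside $\{i,j\}$. Let $r,r'$ be the two remaining discarded weights. The two possible pairings have probabilities proportional to

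$$\frac1{(a_i+r)(a_j+r')}\qquad\text{and}\qquad\frac1{(a_i+r')(a_j+r)}.$$

With these unnormalized probabilities, the mean of $(a_i+R_{\pi(i)})/(a_i+R_{\pi(j)})$ is

$$\frac1{(a_i+r)(a_j+r)}+\frac1{(a_i+r')(a_j+r')}.$$

The mean of $(a_i+R_{\pi(i)})-(a_j+R_{\pi(j)})$ is $a_i-a_j$ times the same quantity. Therefore

$$\frac{V_i^{\rm opt}-V_j^{\rm opt}}{a_i-a_j}=\mathbb E_\pi\Big[\frac{a_i+R_{\pi(i)}}{a_i+R_{\pi(j)}}\Big].$$

Summing over $j\ne i$ gives $V_i^{\rm opt}\sum_mC_{im}-1$, which is (18).

For uniqueness, let $B$ be the matrix of the system:

$$B_{ii}=\sum_mC_{im}-\sum_{j\ne i}\frac1{a_i-a_j},\qquad B_{ij}=\frac1{a_i-a_j}\quad(j\ne i).$$

Let $C^{(2)}$ have entries $C_{im}^2$. Borchardt's identity [15] states that $\det C^{(2)}=\det C\cdot{\rm per}\,C$.

Put $P(z)=\prod_j(z-a_j)$, $Q(z)=\prod_m(z+R_m)$ and $\Lambda={\rm diag}(Q(a_j)/P'(a_j))$. For any $\theta\in\mathbb R^M$, Lagrange interpolation gives

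$$\sum_m\frac{\theta_m}{z+R_m}=\frac{P(z)}{Q(z)}\sum_j\frac{(\Lambda C\theta)_j}{z-a_j}.$$

Differentiating at each $z=a_i$ yields $\Lambda C^{(2)}=B^{\top}\Lambda C$. If the $R_m$ are distinct, then $C$ is invertible, and so $\det B={\rm per}\,C$. By continuity this holds for all values of the $R_m$. Thus $\det B>0$. ∎

### Proof of Theorem 3

Norms are taken in the $L^2$ space of the law of $(X,R)$. Let $\mathcal A$ be the closed span of the functions of $X$ alone and of $R$ alone. Let $\Pi$ be the orthogonal projection onto $\mathcal A$.

**CLT.** For a centered $\zeta$, write $\zeta_i=\zeta(X^i,R_i)$ and

$$\mathcal E_M\zeta=M^{-1/2}\,\mathrm E\Big[\sum_i\zeta_i\,\Big|\,\mathcal G\Big].$$

The $L^2$ norm of $\mathcal E_M\zeta$ is at most $\|\zeta\|$. If $\zeta\in\mathcal A$, the sum is already $\mathcal G$-measurable. We show that $\mathcal E_M\zeta\to0$ in $L^2$ when $\zeta\perp\mathcal A$. Harchaoui, Liu and Pal [17, Thm. 2] prove such a linearization for random matchings under further integrability and compactness assumptions. The following argument needs only second moments.

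Let $\mathcal G_{ij}$ be generated by the unordered pairs $\{X^i,X^j\}$ and $\{R_i,R_j\}$. For $\zeta\in L^2$, define

$$F_{ij}(\zeta)=\zeta_i+\zeta_j-\mathrm E[\zeta_i+\zeta_j\mid\mathcal G_{ij}],\qquad \mathcal B\zeta=\mathrm E[F_{12}(\zeta)\mid X^1,R_1].$$

We have $2\langle\zeta',\mathcal B\zeta\rangle=\mathrm E[F_{12}(\zeta')F_{12}(\zeta)]$. So $\mathcal B$ is bounded and self-adjoint, and its kernel is $\{\zeta:F_{12}(\zeta)=0\}$.

The field $\mathcal G$ is contained in the field generated by $\mathcal G_{ij}$ and the other batches. Hence $\mathrm E[F_{ij}|\mathcal G]=0$. Hoeffding's decomposition gives

$$\frac1{M-1}\sum_{i<j}F_{ij}(\zeta)=\sum_i(\mathcal B\zeta)_i+O_{L^2}(1).$$

It follows that $\mathcal E_M\mathcal B\zeta\to0$. Since $\mathcal E_M$ is a contraction, it tends to zero on the closure of the range of $\mathcal B$, which is $(\ker\mathcal B)^\perp$.

It remains to check that $\ker\mathcal B\subset\mathcal A$. Both pairings of two batches have positive conditional probability. So $F_{12}(\zeta)=0$ implies

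$$\zeta(x,r)+\zeta(x',r')=\zeta(x,r')+\zeta(x',r)\qquad(q\otimes\nu)^{\otimes2}\text{-a.e.}$$

By Fubini's theorem, $\zeta(x,r)=\alpha(x)-\beta(r)$ a.e. for some measurable $\alpha,\beta$. Their truncations to $[-n,n]$ satisfy $|\alpha_n-\beta_n|\le|\zeta|$. Dominated convergence then gives $\zeta\in\mathcal A$.

Finally, $\hat\gamma^{\rm opt}(1)\to Z$ a.s. and $\sqrt M\,\hat\gamma^{\rm opt}(\bar f)/Z=\mathcal E_M\eta$. The CLT follows, with $\sigma^2_{\rm opt}=\|\Pi\eta\|^2$.

**Bounds.** We have $\|\phi\|\le\|\Pi\eta\|\le\|\eta\|$. By (2), for bounded $\beta$,

$$\mathrm E[\eta\,\beta(R)]=p(\bar f)\,\nu(\beta)=0,$$

so $\mathrm E[\eta|R]=0$. Maximize $\langle\eta,\alpha+\beta\rangle^2/\|\alpha+\beta\|^2$ first over $\beta(R)$ and then over centered $\alpha(X)\neq0$. This gives

$$\sigma^2_{\rm opt}=\sup_\alpha\frac{\mathrm E[\phi(X)\alpha(X)]^2}{\|\alpha\|^2-\|\mathrm E[\alpha(X)|R]\|^2}. \tag{26}$$

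By the Cauchy–Schwarz inequality, (19) follows once we show that, for centered $\alpha$,

$$\|\mathrm E[\alpha(X)|R]\|^2\le\frac{N-1}{2N}\,\|\alpha\|^2. \tag{27}$$

Realize the resampling step by selecting the smallest of the times $E_j/w_j$, where the $E_j$ are independent standard exponentials. These times are i.i.d. with a continuous law. Transform them to uniform variables, with order statistics $U_{(1)}<\dots<U_{(N)}$.

Given these order statistics, the corresponding candidates are independent, and the law of each depends only on its own $U_{(j)}$. Put $\tilde\alpha(U_{(1)})=\mathrm E[\alpha(X)|U_{(1)}]$. The mean of $\alpha(X)$ given the discarded candidates and $U_{(2)},\dots,U_{(N)}$ is then $\mathrm E[\tilde\alpha(U_{(1)})|U_{(2)}]$.

It therefore suffices to show that the squared maximal correlation of $U_{(1)}$ and $U_{(2)}$ is $(N-1)/(2N)$. This value is known [18], and we recall the proof. We have

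$$\mathrm E[U_{(1)}^d\mid U_{(2)}]=\frac{U_{(2)}^d}{d+1},\qquad \mathrm E[(1-U_{(2)})^d\mid U_{(1)}]=\frac{N-1}{N-1+d}\,(1-U_{(1)})^d.$$

The composition of these two conditional expectations is self-adjoint and triangular on polynomials. The orthogonal polynomials thus form a complete system of eigenfunctions, with eigenvalues

$$\frac{N-1}{(d+1)(N-1+d)}.$$

For $d\ge1$, the largest is $(N-1)/(2N)$. This proves (27).

**Sharpness.** Let $q$ be uniform on $(0,1)$, $w(x)=e^{-tx}$, and $f=(x-\mathrm EX)\,\tilde q_N/p$. Then $f$ is bounded, $\Theta=0$ and $\phi(x)=x-\mathrm EX$.

As $t\to\infty$, the pair $(X,-t^{-1}\log R)$ stays bounded and converges in probability to the two smallest candidates $(U_{(1)},U_{(2)})$. Taking $\alpha=\phi$ in (26),

$$\frac{\sigma^2_{\rm opt}}{\sigma^2_{\rm ex}}\ge\frac{{\rm var}(X)}{\mathrm E[(X+(2t)^{-1}\log R)^2]}\longrightarrow\frac{{\rm var}(U_{(1)})}{\mathrm E[(U_{(1)}-U_{(2)}/2)^2]}.$$

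In the limit, the numerator is $N/[(N+1)^2(N+2)]$ and the denominator is $1/[2(N+1)(N+2)]$. Their ratio is $2N/(N+1)$. ∎

### Proof of Proposition 3

In each case, Proposition 1 or Theorem 2 gives

$$\mathrm E[\hat\gamma_k(\varphi)\mid\text{past}]=p^M_{k-1}(Q_k\varphi)\qquad\text{for }\varphi\ge0.$$

Put $\Gamma_k=p_k^M\prod_{j\le k}\hat\gamma_j(1)=\Gamma_{k-1}(1)\,\hat\gamma_k$. Then

$$\mathrm E[\Gamma_k(\varphi)\mid\text{past}]=\Gamma_{k-1}(Q_k\varphi).$$

Iterating from $\varphi=1$ gives $\mathrm E\,\Gamma_k(1)=p(y_{0:k})$. ∎

### Proof of Theorem 4

We use induction on $k$. The case $k=0$ is the static one.

Let $q_k(x)=p_{k-1}(f_k(x|\cdot))$ and $Z_k=q_k(w)$. By the induction hypothesis, $q_k^M(x)\to q_k(x)$ in probability for each $x$. Dominated convergence gives $\mathrm E\int(q_k-q_k^M)^+\to0$. So $q_k^M\to q_k$ in total variation, in probability.

With $\bar f=f-\Theta_k$, we have

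$$\sqrt M\,(p_k^M(f)-\Theta_k)=\frac{\sqrt M\,[\hat\gamma_k(\bar f)-q_k^M(w\bar f)]+\sqrt M\,p_{k-1}^M(Q_k\bar f)}{\hat\gamma_k(1)}. \tag{28}$$

Condition on the past. The first term of the numerator is $M^{-1/2}\sum_i\psi^M_i+o_P(1)$, where the $\psi_i^M$ are i.i.d. and centered. For "ex" and "sum" this is immediate. For the recycled rules it follows from Lemma 1, whose constant $K$ can be chosen deterministic because $f$ and $w$ are bounded. The same expansion shows that $\hat\gamma_k(1)\to Z_k$ in probability.

Since $1/H(w)\le N\sup w$, the $\psi^M$ are uniformly bounded. Along any subsequence on which $q_k^M\to q_k$ a.s., the functions $H$, $b$ and $G_\varphi$ converge pointwise, and the law of a batch converges in total variation. The conditional variance of $\psi^M$ therefore tends in probability to $Z_k^2\sigma^2_{\bullet,k}(f)$.

The conditional characteristic function of the first term thus converges in probability to that of a Gaussian with this variance. In particular, the first term is asymptotically independent of the second.

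The function $Q_k\bar f$ is bounded and satisfies $p_{k-1}(Q_k\bar f)=0$. Applying the induction hypothesis to $Q_k\bar f/Z_k$ gives the terms $j<k$ of (21). Slutsky's lemma in (28) completes the proof. ∎
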